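# Parameter-Free $\sqrt T$ Regret for Unconstrained Linear Bandits with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unconstrained linear bandits in which the learner pays $\lambda\|w_t-w_{t-1}\|$ to change its action. Costs of this kind raise the regret of multi-armed bandits from $\sqrt T$ to about $T^{2/3}$. We show that over $\mathbb R^d$ the $\sqrt T$ rate survives. For oblivious losses and $T\ge d$, the minimax regret against a comparator $u$ is, up to logarithmic factors,
$$\|u\|\min\big\{T,\sqrt{\kappa T}\big\},\qquad \kappa=1+\lambda+(\lambda^2d)^{1/3}.$$
The algorithm samples uniformly among logarithmically many base learners, each with constant regret at the origin. It needs no information about the comparator, succeeds with high probability, and also attains the optimal dynamic regret. Obliviousness is necessary: adaptive losses force regret $\Omega(T^{2/3})$ in two dimensions.

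## 1 Introduction

In online linear optimization, a learner picks an action $w_t$ on each round $t\in[T]$ and suffers the loss $\langle \ell_t,w_t\rangle$. In the *unconstrained linear bandit* problem, every $w_t\in\mathbb R^d$ is allowed and only the number $\langle \ell_t,w_t\rangle$ is revealed. We assume $\|\ell_t\|\le1$. Except in Section 3.2, the losses are *oblivious*, meaning that they are fixed before play begins.

Changing an action is often costly, as when a trader pays a fee proportional to each transaction. Given a known price $\lambda\ge0$, the *dynamic regret with movement costs* against $u_1,\dots,u_T\in\mathbb R^d$ is
$$R_T(u_{1:T})=\sum_{t=1}^T\langle \ell_t,w_t-u_t\rangle+\lambda\sum_{t=1}^{T+1}\|w_t-w_{t-1}\|,\qquad w_0=w_{T+1}=0 .$$
We write $R_T(u)$ for a constant comparator, so $R_T(0)$ is the learner's total cost. A comparator sequence is measured by its size and its path-length,
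$$M=\max_t\|u_t\|,\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\| .$$
A *parameter-free* algorithm keeps $R_T(0)$ below a prescribed $\epsilon>0$ and adapts to $M$ and $P_T$ without being told either.

Parameter-free $\sqrt T$ bounds are known for movement costs with full information (Zhang et al., 2022a,b), and for bandit feedback without movement costs (van der Hoeven et al., 2020; Rumi et al., 2026). To our knowledge, the problem with both has remained open. Existing unconstrained bandit algorithms explore by randomly perturbing their actions on every round, and the movement cost charges for each perturbation. The usual remedy of repeating actions in batches (Arora et al., 2012) leads to $T^{2/3}$ rates, and on the simplex this exponent cannot be improved (Dekel et al., 2014).

### 1.1 Our Contributions

We determine the minimax regret up to logarithmic factors. Let $\kappa=1+\lambda+(\lambda^2d)^{1/3}$. For $T\ge d$, our algorithm has $R_T(0)\le\epsilon$ surely and, with high probability,
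$$R_T(u_{1:T})\le\epsilon+\widetilde{\mathcal O}\Big(\sqrt{\kappa\,(M^2+MP_T)\,T}\Big)$$
for all comparator sequences at once (Theorem 4). Theorem 6 gives a matching lower bound. The terms $1+\lambda$ are familiar from full information, while $(\lambda^2d)^{1/3}$ arises from the interaction of bandit feedback with movement costs. For $\lambda=1$, the static rate is $\|u\|\,d^{1/6}\sqrt T$. Theorem 7 shows that no $\sqrt T$ bound is possible against adaptive losses.

The starting point is an idea of Rumi et al. (2026). Bandit algorithms with small regret at the origin can be combined by selecting one uniformly at random. Badly tuned algorithms then cost almost nothing, and the well-tuned one compensates for being selected rarely by playing at a larger scale. We use this idea to tune the *timescale* on which the learner alternates between exploring and holding an action.

### 1.2 Related Works

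**Movement costs.** For finitely many arms, the $T^{2/3}$ rate is due to Arora et al. (2012) and Dekel et al. (2014), and Gan (2026) refines its logarithmic factor. Koren et al. (2017) treat metric costs, and Cesa-Bianchi et al. (2026) treat feedback graphs. With full information, Zhang et al. (2022a,b) give comparator-adaptive bounds, and Jacobsen et al. (2026b) give strongly adaptive dynamic bounds under time-varying costs.

**Unconstrained bandits.** Van der Hoeven et al. (2020) brought the scale/direction decomposition of Cutkosky and Orabona (2018) to bandit feedback. Rumi et al. (2026) replaced the iterate addition of Cutkosky (2019) by sampling, and so adapted to the number of comparator switches. Jacobsen et al. (2026a) proved the high-probability bound $\widetilde{\mathcal O}(\sqrt{d(M^2+MP_T)T})$. All three bandit papers take $\lambda=0$. Our milder dependence on $d$ uses both oblivious losses and unbounded actions, so it is consistent with the $\Omega(\sqrt{dT})$ lower bound for the unit ball.

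**Trends and betting.** Dyadic decompositions of the comparator are used for dynamic regret by Zhang et al. (2023). Comparing squared increments across timescales is the idea behind the variance-ratio test of Lo and MacKinlay (1988). Betting along a direction estimated from earlier data is common in sequential testing (Shekhar and Ramdas, 2024), and our scale learner is a mixture of constant-fraction bettors in the style of Orabona and Pál (2016). Repeating random losses in blocks is a standard lower-bound device for switching costs (Altschuler and Talwar, 2018).

**Notation.** Norms are Euclidean, and $\mathcal B_r$ is the centered ball of radius $r$. For an interval $I$ we write $\ell_I=\sum_{t\in I}\ell_t$. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $\log(T/\delta)$ and $\log(e+M/\epsilon)$, where $\delta$ is the failure probability. For the upper bound we take $T=2^K$. Appending zero losses and repeating the last comparator achieves this without decreasing the regret.

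## 2 Combining Timescales via Block Sampling

A *scale* is a number $m\in\{1,2,4,\dots,T\}$. At scale $m$, we cut $[T]$ into consecutive *dyadic intervals* of length $m$. For $m<T$, we group them into *pairs* $(I,J)$, the left and right halves of a dyadic interval of length $2m$. Define the *energy* and the *correlation* at scale $m$ by
$$E_m=\sum_{I\text{ dyadic},\,|I|=m}\|\ell_I\|^2,\qquad C_m=\sum_{(I,J)}\langle\ell_I,\ell_J\rangle ,$$
and let $E_*=\max_mE_m$. Then
$$E_m\le mT,\qquad E_{2m}-E_m=2C_m. \tag{1}$$

We will see that no comparator gains much unless $E_*$ is large. By (1), large energy requires positive correlation at some scale, where the losses on $I$ predict those on $J$. That scale is unknown, so we run a base algorithm for each candidate. Drawing a new algorithm on every round would cause too much movement, so we draw once per block.

> **Algorithm 1: Block Sampling Interface**
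>
> **Input:** base algorithms $\mathcal A_1,\dots,\mathcal A_N$ and a scale $\tau$.
>
> For each dyadic interval of length $\tau$, called a *block*:
> 1. Select one base algorithm uniformly at random, independently of the past.
> 2. Throughout the block, play its actions and give it the feedback. The others are idle.

Let $w_t^{(i)}$ be the action of $\mathcal A_i$ when it is selected, and $0$ otherwise. Let $R_T^{\mathcal A_i}(0)$ be the total cost of this sequence, including its movement.

**Proposition 1.** *Suppose $R_T^{\mathcal A_i}(0)\le\epsilon/N-W^{(i)}$ with $W^{(i)}\ge0$ for every $i$. Then, for every comparator sequence,*
$$R_T(u_{1:T})\le\epsilon+\big(M+K\sqrt{2MP_T}\big)\sqrt{E_*}-\max_iW^{(i)} .$$

*Proof.* We have $w_t=\sum_iw_t^{(i)}$. Losses are additive and movement is subadditive, so $R_T(0)\le\epsilon-\sum_iW^{(i)}$.

It remains to bound the comparator's loss. Let $t(m)$ be the first round of the dyadic interval of length $m$ that contains $t$. Then $u_t-u_1=\sum_{m<T}(u_{t(m)}-u_{t(2m)})$, where $m$ runs over scales. The summand vanishes when $t$ lies in the left half of its pair. Hence
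$$\sum_t\langle\ell_t,u_t\rangle=\langle\ell_{[T]},u_1\rangle+\sum_{m<T}\sum_{(I,J)}\langle\ell_J,u_{\min J}-u_{\min I}\rangle .$$
At each of the $K$ scales, $\sum_{(I,J)}\|u_{\min J}-u_{\min I}\|^2\le2MP_T$. By Cauchy–Schwarz, the absolute value of the display is at most $(M+K\sqrt{2MP_T})\sqrt{E_*}$. ∎

Thus every base algorithm must be safe at the origin, and one of them must earn a great deal when $E_*$ is large.

## 3 Linear Bandits with Movement Costs

The base algorithm for scale $m$ explores on $I$ using tiny actions, which cost almost nothing. This gives an estimate $y$ of $\ell_I$. It then holds a multiple of $-y$ on $J$.

A rough calculation explains $\kappa$. If the loss is the same unit vector on all of $I\cup J$, holding $-y$ earns about $m^2$. The estimation error has norm about $\sqrt{dm}$, so entering and leaving the position costs about $\lambda(m+\sqrt{dm})$. The trade is profitable once $m$ exceeds both $\lambda$ and $(\lambda^2d)^{1/3}$.

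Let $n$ be the smallest power of two with $n\ge\kappa$. If $n\ge T$, we always play $0$, and the regret is at most $MT\le M\sqrt{2\kappa T}$. Otherwise, let $\tau$ be the smallest power of two with $\tau^2\ge nT$. Then
$$n<\tau\le T,\qquad nT\le\tau^2\le4\kappa T,\qquad 1+\lambda\le n,\qquad\lambda\sqrt d\le n^{3/2}. \tag{2}$$
We run Algorithm 1 with one copy $\mathcal A_m$ of Algorithm 2 for each $m\in\{n,2n,\dots,T/2\}$, so $N\le K$. Set
$$\epsilon_0=\frac{\epsilon}{4KN},\qquad\rho=\frac{\epsilon}{2N(1+2\lambda)T\sqrt d}.$$
Let $s_1,\dots,s_T$ be independent and uniform on $\{-1,1\}^d$, independently of the block selections. Put $\hat\ell_t=\langle\ell_t,s_t\rangle s_t$.

> **Algorithm 2: Probe and Hold at Scale $m$**
>
> Keep an *account* $W_\beta$, initially $\epsilon_0$, for each $\beta\in\{2^{-1},\dots,2^{-2K}\}$. Let $h=\min\{m,\tau\}$.
>
> For each pair $(I,J)$ at scale $m$, in order:
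> 1. Set $y=0$. On each round $t\in I$ on which $\mathcal A_m$ is selected, play $\rho s_t$ and add $\hat\ell_t$ to $y$.
> 2. Make a *trade* on each dyadic interval $Q\subseteq J$ of length $h$ on which $\mathcal A_m$ is selected:
>    - At the start of $Q$, open every account with $\beta(1+2\lambda)\|y\|\le1/4$.
>    - On round $t\in Q$, play $-v_ty$, where $v_t=\sum_{\beta\text{ open}}\beta W_\beta$.
>    - After round $t$, let $g=\sum_{t'\in Q,\,t'\le t}\langle\ell_{t'},y\rangle$. Close each open account with $\beta g<-1/4$. If $t$ is the last round of $Q$, close all open accounts.
>    - When an account closes, multiply $W_\beta$ by $1+\beta(g-2\lambda\|y\|)$.

Bandit feedback suffices for these updates. A probe reveals $\langle\ell_t,s_t\rangle$, and dividing the feedback by $-v_t$ reveals $\langle\ell_t,y\rangle$ whenever an account is open. Each round takes $\mathcal O(d+\log T)$ arithmetic operations.

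We first verify safety at the origin.

**Proposition 2.** *The accounts remain positive, and their final values satisfy $R_T^{\mathcal A_m}(0)\le\epsilon/N-\sum_\beta W_\beta$.*

*Proof.* One round changes $g$ by at most $\|y\|$. So $\beta g\ge-1/4-\beta\|y\|$ when an account closes, and its multiplier is at least $3/4-\beta(1+2\lambda)\|y\|\ge1/2$.

The action sequence is a sum of single-round probes and of positions $-\beta W_\beta y$ held over intervals. By subadditivity, we may charge each of these separately, starting from and returning to $0$. The probes cost at most $T(1+2\lambda)\rho\sqrt d=\epsilon/(2N)$ in total. A position costs $-\beta W_\beta(g-2\lambda\|y\|)$, which is exactly the decrease in its account. These costs telescope, and the initial accounts sum to $2K\epsilon_0=\epsilon/(2N)$. ∎

Next we show that large energy makes some account grow exponentially. Fix $\delta\in(0,1)$ and define, for the analysis only,
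$$L=4\ln\frac{3T^2}{\delta},\qquad\gamma=\frac1{2K^3},\qquad\Gamma_0=\Big(\frac{48L}{\gamma}\Big)^2,\qquad\Gamma=\sqrt{\frac{E_*}{2\tau^2}} .$$
Note that $L\ge8$. We use two concentration bounds, each of which fails with probability at most $e^{-L/4}$.

First, for fixed vectors $x_1,\dots,x_T$,
$$\Big|\sum_t\langle\hat\ell_t-\ell_t,x_t\rangle\Big|\le L\Big(\sum_t\|x_t\|^2\Big)^{1/2}. \tag{3}$$
Indeed, the sum is $X=\sum_t\sum_{i\ne j}\ell_{t,i}x_{t,j}s_{t,i}s_{t,j}$, and $\mathbb EX^2\le2\sum_t\|x_t\|^2$. A polynomial of degree two in independent signs satisfies $(\mathbb E|X|^q)^{1/q}\le(q-1)(\mathbb EX^2)^{1/2}$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Markov's inequality with $q=L/4$ bounds the failure probability by $(\sqrt2/4)^q\le e^{-q}$.

Second, for independent centered Euclidean vectors with $\|X_i\|\le b_i$,
$$\Big\|\sum_iX_i\Big\|^2\le L\sum_ib_i^2 . \tag{4}$$
This fails with probability at most $2e^{-L/2}$ (Pinelis, 1994, Theorem 3.5).

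**Proposition 3.** *Let $d\le T$ and $\Gamma\ge\Gamma_0$. With probability at least $1-\delta$, some account of some base algorithm ends with $W_\beta\ge\epsilon_0e^{\Gamma/\Gamma_0}$.*

*Proof.* **Choosing the scale and the account.** We distinguish two cases.

- **(a)** Some scale $m\le\tau$ has $E_m\ge2\Gamma\tau^2$. Set $m_0=n$ and $U=\tau^2$.
- **(b)** There is no such scale. Set $m_0=\tau$ and $U=\Gamma\tau^2$, so that $E_\tau\le2U$.

Let $H=\Gamma U$. In both cases, $E_m\le H$ for all $m\le m_0$, and some scale has energy at least $2H$. In case (b), the latter holds because $E_*=2H$. Let $m_1$ be the smallest such scale.

The at most $K$ energy increments between $m_0$ and $m_1$ sum to at least $H$. By (1), some scale $m$ with $m_0\le m<m_1$ satisfies
$$E_m\le2H,\qquad C_m\ge H/(2K). \tag{5}$$
We have $m<\tau$ in case (a) and $m\ge\tau$ in case (b).

Let $\beta_*=\gamma/(64L^2U)<1/2$. Since $\Gamma\ge\Gamma_0$ and $H\le E_*\le T^2$, we have $\beta_*\ge1/H\ge T^{-2}$. So the grid contains some $\beta\in[\beta_*/2,\beta_*]$. We follow this account of $\mathcal A_m$. Both $m$ and $\beta$ depend only on the fixed losses and on $\delta$.

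**The good event.** Let $\chi_t$ indicate that $\mathcal A_m$ is selected on round $t$. It takes a common value $\chi_B$ on each block $B$, and these values are independent with mean $p=1/N$. For each dyadic interval $I$ of length $m$, let
$$a_I=\sum_{t\in I}\chi_t\ell_t,\qquad\zeta_I=\sum_{t\in I}\chi_t(\hat\ell_t-\ell_t).$$
All trades in the pair $(I,J)$ use the vector $y_I=a_I+\zeta_I$. Consider the following inequalities.

1. For each pair $(I,J)$, $|\langle\zeta_I,x\rangle|\le L\sqrt m\,\|x\|$ whenever $x$ is a coordinate vector, or the sum of the losses over a prefix of a dyadic interval $Q\subseteq J$ of length $h$.
2. $\big|\sum_{(I,J)}\langle\zeta_I,a_J\rangle\big|\le L\big(m\sum_{(I,J)}\|a_J\|^2\big)^{1/2}$.
3. In case (a), $\big(\sum_B(\chi_B-p)c_B\big)^2\le L\sum_Bc_B^2$, where $c_B$ is the sum of $\langle\ell_I,\ell_J\rangle$ over the pairs inside $B$. In case (b), $\|a_I-p\ell_I\|^2\le L\sum_{B\subseteq I}\|\ell_B\|^2$ for every dyadic $I$ of length $m$.

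Items 1 and 2 are instances of (3) after conditioning on the selections. Item 3 consists of instances of (4). There are at most $3T^2$ inequalities, so all of them hold with probability at least $1-\delta$. Assume from now on that they do.

**The total gain.** For a trade $Q$ in the pair $(I,J)$, write $y_Q=y_I$ and $g_Q=\langle y_Q,\ell_Q\rangle$. Summing over the trades that are made gives
$$\sum_Qg_Q=\sum_{(I,J)}\langle a_I,a_J\rangle+\sum_{(I,J)}\langle\zeta_I,a_J\rangle .$$

In case (a), each pair lies inside one block, so the first sum on the right is $\sum_B\chi_Bc_B$. Since $|c_B|\le\tau^2=U$ and $\sum_B|c_B|\le E_m/2\le H$, this sum is at least $pC_m-\sqrt{LHU}$. Also $\sum_I\|a_I\|^2\le2H$, where $I$ ranges over all dyadic intervals of length $m$.

In case (b), item 3 gives $\sum_I\|a_I-p\ell_I\|^2\le LE_\tau\le2LU$. Expanding the inner products and applying Cauchy–Schwarz shows that the first sum is at least $p^2C_m-2\sqrt{LHU}-LU$. Since $LU\le H$, we also have $(\sum_I\|a_I\|^2)^{1/2}\le\sqrt{2H}+\sqrt{2LU}\le3\sqrt H$.

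In both cases, (5) and $p\ge1/K$ show that the first sum is at least $\gamma H-3L\sqrt{HU}$. By item 2 and $m\le T\le U$, the second is at least $-3L\sqrt{HU}$. Therefore
$$\sum_Qg_Q\ge\gamma H-6L\sqrt{HU}. \tag{6}$$

**Risk and movement.** Let $A=\max_I\|a_I\|$ and $Z=A+L\sqrt m$. By item 1, the running sum in any trade satisfies $|g|\le Zh$, and
$$\sum_Qg_Q^2\le Z^2E_h,\qquad\|y_Q\|\le A+L\sqrt{dm}.$$
By (2) and $d\le T$, the last bound implies $(1+2\lambda)\|y_Q\|\le2\tau A+3L\tau^2$. There are at most $T/h$ trades.

In case (a), we have $h=m$, $A\le m$, $Z\le2L\tau$ and $E_h\le2H$. Since $m\ge n$, (2) gives
$$\lambda\sum_Q\|y_Q\|\le\lambda T+L\lambda T\sqrt{d/m}\le(1+L)nT .$$

In case (b), we have $h=\tau$, $A\le3\sqrt H=3\Gamma\tau$, $Z\le4\Gamma\tau$ and $E_h\le2U$. Now (2) gives
$$\lambda\sum_Q\|y_Q\|\le\frac{\lambda T}{\tau}\big(3\Gamma\tau+L\sqrt{dT}\big)\le3\Gamma nT+\frac{L(nT)^{3/2}}{\tau}\le4U .$$

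Substituting the values of $U$ and $H$, we obtain in both cases
$$|g|\le2LU,\quad(1+2\lambda)\|y_Q\|\le5LU,\quad\sum_Qg_Q^2\le8L^2HU,\quad\lambda\sum_Q\|y_Q\|\le2LU. \tag{7}$$

**Compounding.** Since $5LU\beta\le1/4$, the account opens in every trade and never closes early. Its multiplier is $1+x_Q$, where $x_Q=\beta(g_Q-2\lambda\|y_Q\|)\ge-1/2$. Because $2\lambda\beta\|y_Q\|\le1/4$, we have $x_Q^2\le2\beta^2g_Q^2+\beta\lambda\|y_Q\|$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, followed by (6) and (7),
$$\ln\frac{W_\beta}{\epsilon_0}\ge\beta\sum_Q\big(g_Q-2\beta g_Q^2-3\lambda\|y_Q\|\big)\ge\beta H\Big(\gamma-\frac{6L}{\sqrt\Gamma}-16\beta L^2U-\frac{6L}{\Gamma}\Big).$$
The three subtracted terms are at most $\gamma/8$, $\gamma/4$ and $\gamma/8$. Hence
$$\ln\frac{W_\beta}{\epsilon_0}\ge\frac{\beta\gamma H}{2}\ge\frac{\gamma^2\Gamma}{256L^2}\ge\frac\Gamma{\Gamma_0}.\qquad∎$$

The comparator's gain is at most linear in $\Gamma$, while the learner's is exponential. This gives the main guarantee.

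**Theorem 4.** *Let $T\ge d$. The algorithm above, which takes only $d,T,\lambda,\epsilon$ as input, always satisfies $R_T(0)\le\epsilon$. For every oblivious loss sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$, all comparator sequences satisfy*
$$R_T(u_{1:T})\le\epsilon+\min\Big\{MT,\ \widetilde{\mathcal O}\Big(\sqrt{\kappa(M^2+MP_T)T}\Big)\Big\}.$$
*For each fixed comparator sequence, a bound of the same form holds in expectation.*

*Proof.* Proposition 2 and subadditivity give $R_T(0)\le\epsilon$, and hence $R_T(u_{1:T})\le\epsilon+MT$. The case $n\ge T$ was handled above. Otherwise, let
$$x=\Gamma/\Gamma_0,\qquad F=\sqrt2\,\Gamma_0\,\tau\,\big(M+K\sqrt{2MP_T}\big).$$
The middle term in Proposition 1 equals $Fx$. If $x<1$, the regret is at most $\epsilon+F$. If $x\ge1$, it is at most $\epsilon+Fx-\epsilon_0e^x$ on the event of Proposition 3, which does not depend on the comparator. Maximizing over $x$ shows that in either case
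$$R_T(u_{1:T})\le\epsilon+F\ln(e+F/\epsilon_0).$$
Now use $\tau\le2\sqrt{\kappa T}$ and $\Gamma_0=(96K^3L)^2$. For the expectation, take $\delta=1/T$, so that the failure event adds at most $M$. ∎

All norms on $\mathbb R^d$ are equivalent, so the $\sqrt T$ rate persists, with different dimension factors, when losses and movement are measured in other norms. This includes the $\ell_\infty$ losses and $\ell_1$ movement of the multi-armed problem. The lower bound of Dekel et al. (2014) does not apply because our learner can explore with tiny actions and enlarge profitable ones.

### 3.1 A Matching Lower Bound

In both lower bounds, we assume that the learner's actions have finite expected norm against every randomized adversary, so that expected regret is well defined.

We want random losses that contain trends of length about $\kappa$, yet offer no learner an expected profit. A few measurements of a random vector usually reveal little about it. Occasionally, however, they reveal a lot, and an unconstrained learner can stake an enormous amount on that event. We therefore mix the trends with *decoys*, which produce unusually large measurements more often but have no predictive value.

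In this subsection, $n$ is any positive integer. An *episode* of length $n$ is drawn as follows.

- With probability $1/2$, it is a *trend*: $\ell_1=\dots=\ell_n=\theta$, where $\theta$ is uniform on $\mathcal B_{1/2}$.
- Otherwise it is a *decoy*: $\ell_t=\sigma_t\theta$, where $\theta$ is uniform on $\mathcal B_1$ and the $\sigma_t$ are independent uniform signs.

**Lemma 5.** *Fix a deterministic learner and a round $t\le n$ of an episode. Every integrable vector $x$ determined by the feedback before round $t$ satisfies*
$$|\mathbb E\langle\ell_t,x\rangle|\le\min\big\{1,\sqrt{2n/d}\big\}\;\mathbb E\|x\| .$$

*Proof.* The bound with constant $1$ is immediate, so assume $n\le d/2$. Let $x(\theta)$ be the value of $x$ when all earlier losses equal $\theta$. Let $\mathbb E_r$ denote expectation over $\theta$ uniform on $\mathcal B_r$.

A decoy contributes nothing to $\mathbb E\langle\ell_t,x\rangle$, because $\sigma_t$ is independent of $(\theta,x)$. Its first $t-1$ signs are all positive with probability at least $2^{-n}$. Thus
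$$\mathbb E\langle\ell_t,x\rangle=\tfrac12\mathbb E_{1/2}\langle\theta,x(\theta)\rangle,\qquad\mathbb E\|x\|\ge\tfrac12\mathbb E_{1/2}\|x(\theta)\|+\tfrac12\,2^{-n}\,\mathbb E_1\|x(\theta)\|. \tag{8}$$

Run the learner against the constant loss $\theta$, and apply Gram–Schmidt to $w_1,\dots,w_{t-1},x(\theta)$. When a vector already lies in the current span, add a new orthonormal vector by a fixed rule. This produces $b_1,\dots,b_t$. Put $\xi_j=\langle\theta,b_j\rangle$. By induction, $b_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. Moreover, $x(\theta)$ is a function of $\xi\in\mathbb R^t$, and
$$|\langle\theta,x(\theta)\rangle|\le\|\xi\|\,\|x(\theta)\|. \tag{9}$$

The vector $\xi$ consists of the first $t$ coordinates of $\theta$ after $t$ successive changes of coordinates. The $j$-th change fixes the first $j-1$ coordinates and applies to the others an orthogonal map that depends only on the fixed ones. Each change preserves the norm and, by Fubini's theorem, Lebesgue measure. So under $\mathbb E_r$, the vector $\xi$ has the usual marginal density
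$$f_r(\xi)=c_{d,t}\,r^{-t}\big(1-\|\xi\|^2/r^2\big)_+^{(d-t)/2}.$$

For $z=\|\xi\|^2\le1/4$, we have $(1-4z)/(1-z)\le e^{-3z}$. Therefore $f_{1/2}\le2^ne^{-3dz/4}f_1$ everywhere. The function $\sqrt z\,e^{-3dz/4}$ is decreasing for $z\ge2n/d$, and $2^ne^{-3n/2}\le2^{-n}$. Treating $z\le2n/d$ and $z>2n/d$ separately gives
$$\|\xi\|\,f_{1/2}(\xi)\le\sqrt{2n/d}\,\big(f_{1/2}(\xi)+2^{-n}f_1(\xi)\big).$$
Multiply by $\|x\|$, integrate over $\xi$, and apply (8) and (9). ∎

**Theorem 6.** *Let $d,T\ge1$, $\lambda\ge0$, $M>0$ and $P\ge0$. For every learner, there are an oblivious loss sequence and a fixed comparator sequence with $\max_t\|u_t\|\le M$ and $P_T\le P$ such that*
$$\mathbb E\,R_T(u_{1:T})\ge\frac1{80}\min\Big\{MT,\sqrt{\kappa(M^2+MP)T}\Big\}.$$

*Proof.* Let
$$k=\min\{T,\,1+\lfloor P/(2M)\rfloor\},\qquad T'=\lfloor T/k\rfloor,\qquad n=\min\{\lceil\kappa/4\rceil,T'\}.$$
Form $k$ consecutive segments of length $T'$. Fill each with $r=\lfloor T'/n\rfloor$ independent episodes, and set all remaining losses to zero.

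We first check that
$$(n-1)\min\big\{1,\sqrt{2n/d}\big\}\le\lambda. \tag{10}$$
This is clear if $n-1\le\lambda$. Otherwise $n\ge2$, and $4(n-1)<\kappa\le2(n-1)+(\lambda^2d)^{1/3}$. Hence $\lambda^2d\ge8(n-1)^3\ge2n(n-1)^2$, which gives (10).

Consider one episode and number its rounds $1,\dots,n$. Condition on the learner's random seed and on the earlier episodes. Then $w_1$ is fixed, so $\mathbb E\langle\ell_t,w_1\rangle=0$. Lemma 5 with $x=w_t-w_1$, the triangle inequality and (10) yield
$$\mathbb E\sum_{t=1}^n\langle\ell_t,w_t\rangle\ge-\lambda\,\mathbb E\sum_{t=2}^n\|w_t-w_{t-1}\| .$$
Summing over episodes gives $\mathbb E\,R_T(0)\ge0$.

On each segment $I$, take the comparator $-M\ell_I/\|\ell_I\|$, or $0$ if $\ell_I=0$. Keep the last value on any leftover rounds. The path-length is at most $2M(k-1)\le P$.

The episode sums $Y_1,\dots,Y_r$ in a segment are independent and symmetric. Trends alone give $\mathbb E\|Y_i\|\ge n/8$. For fixed vectors and independent uniform signs, $\mathbb E\|\sum_i\sigma_iy_i\|\ge(\frac12\sum_i\|y_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). Together with Cauchy–Schwarz and $r\ge T'/(2n)$, this gives
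$$\mathbb E\|\ell_I\|\ge\frac1{\sqrt{2r}}\sum_{i=1}^r\mathbb E\|Y_i\|\ge\frac{\sqrt{nT'}}{16}.$$
Since $T'\ge T/(2k)$, the expected regret is at least
$$\frac{Mk\sqrt{nT'}}{16}\ge\frac M{46}\min\big\{T,\sqrt{\kappa kT}\big\}.$$
Either $k=T$ or $k\ge(1+P/M)/3$, which gives the stated bound on average over the losses. Some realization attains this average, and fixing it also fixes the comparator. ∎

### 3.2 On the Need for Oblivious Losses

An adversary who sees past actions can tell when our learner is probing and when it is holding. No other algorithm restores the $\sqrt T$ rate against such an adversary. Whenever the learner moves by a large fraction of its current norm, the adversary can reward the comparator while refunding only part of the learner's movement cost. Exploration is then expensive at every scale.

**Theorem 7.** *Let $d\ge2$ and $\lambda\ge1$. For every learner, there are a fixed unit vector $u$ and an adversary, who draws $\ell_t$ after seeing $w_1,\dots,w_{t-1}$, such that $\mathbb E\,R_T(u)\ge T^{2/3}/64$.*

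*Proof.* The losses will lie in a fixed plane. Projecting the actions onto it only reduces movement, so take $d=2$.

Let $D_t=\|w_t-w_{t-1}\|$, with $D_0=0$. Let $r_t=\min\{1,D_t/\|w_t\|\}$, with $r_t=0$ when $w_t=0$. Let $\Pi_t$ be the orthogonal projection onto $w_t^\perp$, and set $\Delta=T^{-1/3}/16$. In environment $i\in\{1,2\}$, define
$$\mu_t^i=-\tfrac18r_{t-1}(e_1+e_2)-\Delta\,\Pi_{t-1}e_i ,$$
so that $\|\mu_t^i\|\le1/4$. Draw $\ell_t$ from the unit circle with density $1+2\langle\mu_t^i,\ell\rangle$ relative to the uniform distribution. Its conditional mean is $\mu_t^i$. Write $\mathbb E_i$ for expectation in environment $i$.

We have $r_{t-1}\|w_t\|\le D_{t-1}+D_t$ and $\|\Pi_{t-1}w_t\|\le D_t$. Hence $\sum_t\langle\mu_t^i,w_t\rangle\ge-\sum_tD_t$, so $\mathbb E_iR_T(0)\ge0$. It follows that
$$\mathbb E_iR_T(e_i)\ge\mathbb E_i\sum_{t=0}^{T-1}\Big(\frac{r_t}8+\Delta\|\Pi_te_i\|^2\Big). \tag{11}$$
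Let $V=\mathbb E_1\sum_{t<T}r_t$. If $V\ge1/(16\Delta^2)$, then (11) proves the claim. Assume that $V$ is smaller.

Rounds with $w_t=0$ reveal nothing. On other rounds, let $\bar w_t=w_t/\|w_t\|$. By reflection symmetry, the observation $z=\langle\ell_t,\bar w_t\rangle$ has density $1+2\langle\mu_t^i,\bar w_t\rangle z\ge1/2$ relative to a fixed law with second moment $1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, round $t$ contributes at most
$$4\langle\mu_t^1-\mu_t^2,\bar w_t\rangle^2\le8\Delta^2\|\Pi_{t-1}\bar w_t\|^2\le8\Delta^2r_t .$$
By the chain rule, the divergence between the two laws of the first $T-1$ rounds is at most $8\Delta^2V\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Finally, $\|\Pi_te_1\|^2+\|\Pi_te_2\|^2=\operatorname{tr}\Pi_t\ge1$, and both terms lie in $[0,1]$. Therefore $\mathbb E_1\|\Pi_te_1\|^2+\mathbb E_2\|\Pi_te_2\|^2\ge1/2$ for each $t<T$. By (11), one of the two environments has regret at least $\Delta T/4=T^{2/3}/64$. ∎

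## 4 Discussion

Uniform sampling among learners that are safe at the origin remains effective when movement is costly, provided that it is done in blocks and the learners cover all timescales. For oblivious losses, this gives the minimax static and dynamic regret up to logarithmic factors. The governing quantity $\kappa$ is the length of the shortest trend from which a bandit learner can profit after paying to move.

The logarithmic factors in Theorem 4 are large, and we have not tried to optimize them. The upper bound assumes a known horizon $T\ge d$. Like earlier work on unconstrained linear bandits, it also relies on observing $\langle\ell_t,w_t\rangle$ exactly. Additive observation noise would drown out the tiny probes.

We do not know whether the $T^{2/3}$ rate of Theorem 7 is attained against adaptive losses by a parameter-free algorithm. The sharp dependence on $d$ for non-Euclidean movement costs also remains open.
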